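\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem*{statement}{Statement P}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}

\title{On the maximal reduction of games with the intersection property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the main theorem of M. Patriche (2013) on iterated
strict dominance, for games with the intersection property. This property is a
hypothesis of part a) of that theorem, which we obtain in full. The original
proof of part b) also uses it, although the statement omits it. We prove b)
with this hypothesis and show that b) is false without it. Our proof needs no
continuity of the payoffs, and it identifies the maximal reduction: each player
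keeps the strategies that are best replies to every profile of the opponents.
We also give a uniqueness result without the intersection property, under a
compactness condition on all nonempty iterated reductions, and counterexamples
to Patriche's theorem on dominance by mixed strategies.
\end{abstract}

\begin{keyword}
Game theory \sep strict dominance \sep order independence \sep maximal
reduction \sep intersection property.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Since the work of Bernheim (1984) and Pearce (1984), rational play has often
been described by deleting unreasonable strategies in successive rounds. One
then has to ask whether the process has an outcome, and whether the outcome
depends on the order of the deletions.

For strict dominance in finite games, order independence was proved by Gilboa,
Kalai and Zemel (1990). Dufwenberg and Stegeman (2002) showed that a compact and
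continuous game has a unique maximal reduction, which is nonempty. For compact
games with payoffs upper semicontinuous in own strategies, they showed that a
nonempty maximal reduction is unique when it exists. Their method is to find an
undominated dominator for each dominated strategy and then to compare two
elimination sequences. Apt (2007), Chen, Long and Luo (2007) and Luo, Qian and
Qu (2020) studied transfinite procedures. Crescenzi (2026) used undominated
dominators to characterize the games in which it makes no difference whether
deleted strategies may serve as dominators.

Patriche (2013) applied the method of Dufwenberg and Stegeman to payoffs that
are transfer continuous in the sense of Tian and Zhou (1995). Her main theorem,
recalled in Section 3 as Statement P, has a uniqueness part a) and an existence
and uniqueness part b). Her argument, the only one for this theorem that we
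know, uses two results of Tian and Zhou, an extension of the
Dufwenberg--Stegeman lemma on undominated dominators, the comparison of
sequences, and the limit of an infinite sequence of reductions.

In this paper, we replace all of these tools by one observation. The
\emph{intersection property}, which is assumed in a) and used in the proof of
b), says that a certain family of sets has the same union and intersection. The
sets therefore coincide, and this means that a player's ranking of her
strategies does not depend on her opponents. After that, we need only the fact
that a chain of nonempty compact sets in a Hausdorff space has a common point.
We obtain a) as stated, and b) under the intersection property, in both cases
without the continuity hypothesis. Part b) as printed omits the intersection
property and cannot be proved: we give counterexamples to both its existence
claim and its uniqueness claim.

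Section 2 collects the definitions. The proof is in Subsection 3.1, and
Subsection 3.2 examines games without the intersection property. Section 4
deals with mixed strategies, and Section 5 concludes.

\section{Preliminaries}

We work in the setting of Patriche (2013).

\subsection{Games and their reductions}

A game $G$ has a finite set $I$ of players. Player $i$ has a nonempty Hausdorff
space $G_i$ of strategies and a real payoff $u_i(x,s)$, where $x\in G_i$ and
$s\in G_{-i}=\prod_{j\neq i}G_j$. A \emph{paring} $H$ is a family of subsets
$H_i\subseteq G_i$, with the restricted payoffs. It is \emph{nonempty}, or
\emph{compact}, if every $H_i$ is. Inclusions between parings are understood
player by player.

\begin{definition}
Let $H$ be a paring and $x,y\in G_i$. We write $y\succeq_H x$ if
$u_i(y,s)\geq u_i(x,s)$ for all $s\in H_{-i}$. We write $y\succ_H x$ if
$H_{-i}\neq\emptyset$ and $u_i(y,s)>u_i(x,s)$ for all $s\in H_{-i}$.
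\end{definition}

\begin{definition}[Dufwenberg and Stegeman, 2002]
For parings $H'\subseteq H$, we write $H\to H'$ if, for all $i$ and all
$x\in H_i\setminus H'_i$, some $y\in H_i$ satisfies $y\succ_H x$. We write
$G\to^*H$ if there is a finite or infinite sequence $G=A^0\to A^1\to\cdots$
with $H_i=\bigcap_tA_i^t$ for all $i$. Such an $H$ is a \emph{maximal}
$(\to^*)$-reduction if $H\to H'$ implies $H'=H$.
\end{definition}

Note that $G\to G$ always holds.

\subsection{Transfer continuity and Patriche's conditions}

\begin{definition}[Tian and Zhou, 1995]
A real function $f$ on a topological space is \emph{transfer upper continuous}
if, for every point $y$ that does not maximize $f$, there is a point $x'$ such
that $f<f(x')$ on a neighborhood of $y$. It is \emph{transfer weakly upper
continuous} if the same holds with $f\leq f(x')$.
\end{definition}

A game is \emph{own-transfer (weakly) upper continuous} if all the functions
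$u_i(\cdot,s)$ are transfer (weakly) upper continuous. The next three
definitions are Patriche's.

\begin{definition}
We write $G\to^{**}H$ if $G\to^*H$ through parings $A^t$ on which the payoffs
keep the continuity property in own strategies assumed for $G$. Maximality is
defined as before.
\end{definition}

In particular, every maximal $(\to^{**})$-reduction is a maximal
$(\to^*)$-reduction.

\begin{definition}
The relation $\succ_H$ has \emph{property $K$} if, for all $i$ and $y\in G_i$,
there is $z\in G_i$ such that $z\succeq_H y$ and $\{w\in G_i:w\succeq_H z\}$ is
compact.
\end{definition}

\begin{definition}
For $x\in G_i$ and $s\in G_{-i}$, put
\begin{align*}
F_i(x,s)&=\{y\in G_i:u_i(y,s)\geq u_i(x,s)\},\\
Z(x)&=\{(y,s)\in G_i\times G_{-i}:y\in F_i(x,s)\},
\end{align*}
and let $Z_i(x)$ and $Z_{-i}(x)$ be the projections of $Z(x)$ on $G_i$ and
$G_{-i}$. The game has the \emph{intersection property} if, for every $i$,
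there is $S_{-i}\subseteq G_{-i}$ such that
\begin{equation}\label{ip}
Z_{-i}(x)=S_{-i}\quad\text{and}\quad
Z_i(x)=\bigcap_{s\in S_{-i}}F_i(x,s)\qquad\text{for all }x\in G_i.
\end{equation}
\end{definition}

\section{Existence and uniqueness of maximal reductions}

We begin with the assertions of Patriche's main theorem.\footnote{It is the
third theorem of her paper, numbered 10 in the arXiv typesetting. The variant
discussed after Corollary \ref{corP} is the fourth, numbered 12.}

\begin{statement}
Suppose that $\succ_H$ has property $K$ whenever $G\to H$.

a) If $G$ is own-transfer weakly upper continuous and has the intersection
property, then a nonempty maximal $(\to^{**})$-reduction is the only maximal
reduction.

b) If $G$ is compact and own-transfer upper continuous, then it has exactly one
maximal $(\to^{**})$-reduction, and this reduction is nonempty, compact and
own-transfer upper continuous.
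\end{statement}

The intersection property is not listed in b), but the original proof of b)
uses both equalities in \eqref{ip}.

\subsection{Games with the intersection property}

\begin{theorem}\label{main}
Suppose that $G$ has the intersection property and that $\succ_G$ has property
$K$. Then $G$ has exactly one maximal $(\to^*)$-reduction $B$. It is nonempty
and compact, $G\to B$, and each $u_i(\cdot,s)$ is constant on $B_i$. It is also
the unique maximal $(\to^{**})$-reduction.
\end{theorem}

\begin{proof}
\emph{Step 1: each player has a single ranking.} Since $(x,s)\in Z(x)$ for
every $s$, we have $S_{-i}=G_{-i}$. The projection $Z_i(x)$ is the union of the
sets $F_i(x,s)$, so \eqref{ip} reads
\[
\bigcup_{s\in G_{-i}}F_i(x,s)=\bigcap_{s\in G_{-i}}F_i(x,s).
\]
Hence $F_i(x,s)$ does not depend on $s$, and it equals
$F_i(x):=\{y\in G_i:y\succeq_G x\}$.

\emph{Step 2: the ranking has a top.} Let $B_i=\bigcap_{x\in G_i}F_i(x)$. By
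Step 1, $B_i$ is the set of maximizers of $u_i(\cdot,s)$ for every $s$. The
sets $F_i(x)$ are nonempty upper level sets of one real function, so they form
a chain. By property $K$, each of them contains a compact member of the chain.
Thus $B_i$ is the intersection of a chain of nonempty compact sets in a
Hausdorff space, and it is nonempty and compact.

\emph{Step 3: only the top remains.} A strategy in $B_i$ is a best reply to
every $s$, so it cannot be deleted from any paring. Against every $s$, it also
does strictly better than each strategy outside $B_i$. Therefore
\[
G\to^*H\quad\Longrightarrow\quad B\subseteq H\ \text{ and }\ H\to B.
\]
If $H$ is maximal, this gives $H=B$. Taking $H=G$ gives $G\to B$, and $B$ is
maximal because nothing can be deleted from it. Finally, $u_i(\cdot,s)$ is
constant, hence continuous, on its set of maximizers $B_i$. So $G\to^{**}B$,
and the last assertion follows.
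\end{proof}

Since $G\to G$, the hypothesis of Statement P includes property $K$ for
$\succ_G$. We obtain the following corollary.

\begin{corollary}\label{corP}
Part a) of Statement P holds. Part b) holds for games with the intersection
property.
\end{corollary}

Patriche also states a variant for compact games, in which property $K$ is
replaced by a \emph{property $\mathcal M$} of the functions $f=u_i(\cdot,s)$.
It requires that, if $x$ lies in the closure of $\{f\geq f(y)\}$ but not in
this set, then $f(x')>f(x)$ for some $x'$. Every function satisfies it, with
$x'=y$. The next corollary gives part a) of the variant, and its part b) under
the intersection property.

\begin{corollary}
Let $G$ be compact and own-transfer weakly upper continuous, with the
intersection property. Then the conclusions of Theorem \ref{main} hold, except
possibly the compactness of $B$. If $G$ is own-transfer upper continuous, then
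$B$ is compact as well.
\end{corollary}

\begin{proof}
Property $K$ served only to show that $B_i$, the set of maximizers of
$f=u_i(\cdot,s)$, is nonempty and compact. Here we use the Weierstrass argument
of Tian and Zhou (1995) instead. If $B_i$ were empty, finitely many
neighborhoods would cover $G_i$, with $f\leq f(x'_k)$ on the $k$th one. The
best of the points $x'_k$ would then lie in $B_i$, a contradiction. If $f$ is
transfer upper continuous, each point outside $B_i$ has a neighborhood disjoint
from $B_i$, so $B_i$ is closed in the compact space $G_i$.
\end{proof}

\subsection{Games without the intersection property}

We now show that the restriction on b) in Corollary \ref{corP} cannot be
dropped. Two elementary remarks will be used.

\begin{remark}\label{closed}
A function whose set of maximizers is nonempty and closed is transfer upper
continuous. Indeed, take a maximizer as $x'$ and the complement of that set as
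the neighborhood.
\end{remark}

\begin{remark}\label{survive}
If $H\subseteq A$ and $H$ is nonempty, then $y\succ_A x$ implies $y\succ_H x$.
So if $G\to^*H$, $H$ is nonempty, and no $y\in G_i$ satisfies $y\succ_H x$,
then $x$ is never deleted and $x\in H_i$. In particular, $H_i$ contains every
best reply to a profile in $H_{-i}$.
\end{remark}

\begin{example}[Existence fails]\label{exist}
Let $G_1=G_2=\{0,1,2,\dots\}$. We give this set the compact metric topology
obtained by placing $k\geq1$ at the point $1/k$ of the real line, and $0$ at
$0$. For both players, let
\[
u_i(x,y)=-|x-y-1|.
\]
The only best reply to $y$ is $y+1$, so $G$ is own-transfer upper continuous by
Remark \ref{closed}. Property $K$ holds for \emph{every} paring $H$, because
$\{w:w\succeq_H z\}$ is finite if $H_{-i}\neq\emptyset$ and equals $G_i$
otherwise.

Let $G\to^*M$ with $M$ nonempty, and put $m_i=\min M_i$. By symmetry, assume
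$m_1\leq m_2$. Remark \ref{survive} gives $m_2+1\in M_1$. For all $y\in M_2$ we
have $m_1<m_2+1\leq y+1$, so $m_2+1\succ_M m_1$. Hence $G$ has no nonempty
maximal reduction. This refutes part b) of Statement P and part b) of its
variant with property $\mathcal M$.
\end{example}

\begin{example}[Uniqueness fails]\label{unique}
Let $G_1=\{a,b,c\}\cup\{1,2,\dots\}$, with the compact metric topology in which
the integers converge to $a$ and all points other than $a$ are isolated. Let
$G_2=\{L,R,D\}$. Player 2 receives $0$ from $L$ and from $R$. From $D$ she
receives $1$ against $c$ and $-1$ otherwise. The payoffs of player 1 are
\[
\begin{array}{c|ccc}
 & L & R & D\\ \hline
a & 1 & -2 & 2\\
b & -2 & 1 & 2\\
c & 0 & -3 & 1\\
k & -1/k & -1/k & 1/k
\end{array}
\]
By Remark \ref{closed}, every paring that contains $a$ and $b$ is own-transfer
upper continuous. Each strategy of player 2 is a best reply to $a$ or to $c$,
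so $G\to H$ forces $H_2=G_2$. For such $H$, all the sets $\{w:w\succeq_H z\}$
are finite, and property $K$ holds.

Fix $k\geq1$. First delete $c$, which is dominated by $a$. Next delete $D$,
which is now dominated by $L$. Each integer is now dominated by its successor,
so we may delete all integers except $k$ in one step. Nothing is dominated in
the remaining paring $\{a,b,k\}\times\{L,R\}$. Thus every $k$ gives a different
nonempty maximal $(\to^{**})$-reduction.
\end{example}

Example \ref{unique} relies on property $K$ being required only after one step.
If it is required after any number of steps, uniqueness can be recovered,
although Example \ref{exist} still rules out existence. The proof combines a
classical use of Zorn's lemma, going back to Wallace (1945), with the comparison
argument of Dufwenberg and Stegeman (2002); see also Crescenzi (2026, Lemma 1
and Theorem 1).

\begin{theorem}\label{general}
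Suppose that $\succ_H$ has property $K$ for every nonempty $H$ with $G\to^*H$.
Then a nonempty maximal $(\to^*)$-reduction of $G$ is the only maximal
$(\to^*)$-reduction.
\end{theorem}

\begin{proof}
Let $M$ be a nonempty maximal reduction and fix $i$. Let $P$ be the set of
$z\in G_i$ for which $U(z)=\{w\in G_i:w\succeq_M z\}$ is compact. By property
$K$, every strategy lies below an element of $P$ in the preorder $\succeq_M$.
Along a nonempty chain in $P$, the sets $U(z)$ have a common point, and an
element of $P$ above that point bounds the chain. By Zorn's lemma, every
$y\in G_i$ therefore lies below a maximal element $z$ of $P$. No $v\in G_i$
satisfies $v\succ_M z$, since an element of $P$ above $v$ would contradict the
maximality of $z$. So $z\in M_i$, by Remark \ref{survive}.

It follows that $y\succ_M x$ is impossible for $x\in M_i$ and $y\in G_i$: it
would give $z\succ_M x$, contrary to the maximality of $M$. By the first
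sentence of Remark \ref{survive}, $M\subseteq A$ and $A\to A'$ then imply
$M\subseteq A'$. By induction, $M\subseteq M'$ for every maximal reduction
$M'$. In particular $M'$ is nonempty, and exchanging the roles gives $M'=M$.
\end{proof}

In a compact game with payoffs upper semicontinuous in own strategies, all the
sets $\{w:w\succeq_H z\}$ are compact. So Theorem \ref{general} contains
Theorem 1a) of Dufwenberg and Stegeman (2002).

\section{Dominance by mixed strategies}

Subsection 4.4 of Patriche (2013) contains a separate theorem on mixed
dominators, which is also false as stated. Let $\Delta(X)$ be the set of Borel
probability measures on $X$, and extend $\succ_H$ to mixed strategies by taking
expected payoffs. Patriche writes $A\mapsto H$ if every
$x\in A_i\setminus H_i$ satisfies $\mu\succ_H x$ for some $\mu\in\Delta(A_i)$.
The theorem asserts that there is a unique nonempty maximal
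$(\mapsto^*)$-reduction if the strategy spaces are compact metric, the payoffs
are upper semicontinuous in each argument, and the following holds:

\begin{itemize}
\item[(C)] whenever $G\mapsto H$, each $m\in\Delta(G_i)\setminus\Delta(H_i)$
satisfies $\mu\succ_H m$ for some $\mu\in\Delta(G_i)$.
\end{itemize}

\begin{example}
Two players choose from $\{a,b\}$. Both receive $1$ if they agree and $0$
otherwise. The proper parings $H$ with $G\mapsto H$ are $\{a\}\times\{a\}$ and
$\{b\}\times\{b\}$. In each, the remaining strategy dominates every other mixed
strategy, so (C) holds. Both parings are maximal, so uniqueness fails.
\end{example}

One might amend the definition of $A\mapsto H$ by requiring $\mu\succ_A x$.
Then existence fails. The next example is a discrete form of the Cournot game
with an outside wager of Dufwenberg and Stegeman (2002); see also Lipman (1994).

\begin{example}
Let $G_1=G_2=\{0\}\cup\{2^{-k}:k\geq0\}$. Each of these two players receives
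$-|x-y/2|$ when she plays $x$ and the other plays $y$. Player 3 chooses between
$\alpha$, which pays $0$, and $\beta$, which pays $1$ against $(0,0)$ and $-1$
otherwise. The payoffs are bounded and upper semicontinuous. Condition (C)
holds: $m$ has an atom at some deleted $x$, and moving this mass to a dominator
of $x$ gives a dominator of $m$.

Consider a sequence $(A^t)$ of amended reductions, with intersection $M$. A
best reply to a profile still present cannot be deleted. By induction,
$A_3^t=\{\alpha,\beta\}$, and $A_1^t$ and $A_2^t$ contain $0$ and all $2^{-k}$
with $k\geq t$. So $M$ is nonempty and $M_3=\{\alpha,\beta\}$. Put
$m_i=\max M_i$ for $i=1,2$, and assume $m_1\geq m_2$. If $m_1>0$, the best
reply $m_2/2$ lies in $M_1$ and $m_2/2\succ_M m_1$. If $m_1=0$, then
$\beta\succ_M\alpha$. In neither case is $M$ maximal.
\end{example}

\section{Concluding remarks}

The intersection property turns a game, as far as dominance is concerned, into
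separate maximization problems, and property $K$ ensures that each has a
nonempty compact set of solutions. This accounts for part a) of Patriche's
theorem and for the corrected part b). It also shows how narrow the class is:
it excludes even the $2\times2$ coordination game, so these results do not
contain the theorem of Dufwenberg and Stegeman. Outside the class, property $K$
on all nonempty iterated reductions still gives the uniqueness of a nonempty
maximal reduction. It does not give the existence of one, even in compact
own-transfer upper continuous games.

\end{document}
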